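\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Proposal Convergence in Surrogate-Guided Adaptive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the proposal convergence theorem of Renganathan and Booth for \emph{kernel density estimation adaptive importance sampling} (\texttt{KDE-AIS}). It states that a surrogate-weighted kernel proposal converges in total variation to the zero-variance density. The original argument passes through a uniform convergence rate, for which it needs empirical process theory, an assumed extension to weighted samples, and an added smoothness hypothesis. We prove all the total variation conclusions, under weaker assumptions, from a one-line inequality and a variance computation. We also prove the stochastic part of the uniform rate directly, by splitting the Gaussian kernel in two and applying Jensen's inequality. The uniform rate as originally printed is false, and we give a counterexample. We show that it holds exactly when the smoothing bias obeys it, and in particular under the added smoothness hypothesis away from the boundary of the domain.
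\end{abstract}

\noindent\textbf{Keywords.} importance sampling, kernel density estimation, rare event, total variation

\section{Introduction}
\label{sec:intro}

Estimating a small failure probability from few runs of an expensive computer model (an ``oracle'') is a central task in reliability analysis. Let $g:\X\to\R$ be a measurable limit state function on a compact set $\X\subset\R^d$, let $p$ be the input density, and let $F=\{\x\in\X:g(\x)>t\}$ be the failure set. The failure probability and the zero-variance importance sampling (IS) density are
\[
P_F=\int_F p(\x)\,d\x,
\qquad
q^\star(\x)=\frac{\one_F(\x)\,p(\x)}{P_F}.
\]

The \texttt{KDE-AIS} method of Renganathan and Booth~\cite{RB} approximates $q^\star$ as follows. A Gaussian process (GP) supplies an approximation $\pi_n$ of $\one_F$, with error $r_n$ in $L^1(p)$. The proxy target $q_n^\dagger\propto p\,\pi_n^\alpha$ is estimated by a weighted kernel density estimator (KDE) $\widehat q_n$ with $m_n$ pilot points and bandwidth $h_n$. Mixing $\widehat q_n$ with a vanishing share of $p$ gives the proposal $q_n$. For $\beta$-H\"older $p$, their main result \cite[Theorem~1]{RB} asserts the total variation statements
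\begin{equation}
\label{eq:tv}
\|q_n^\dagger-q^\star\|_{\TV}\le C r_n^\alpha,
\qquad
\|q_n-q_n^\dagger\|_{\TV}\xrightarrow{p}0,
\qquad
\|q_n-q^\star\|_{\TV}\xrightarrow{p}0,
\end{equation}
where the third is deduced from the first two, and the uniform rate
\begin{equation}
\label{eq:rate}
\|\widehat q_n-q_n^\dagger\|_\infty=O_p\big(\varepsilon_n+h_n^\beta\big),
\qquad
\varepsilon_n:=\sqrt{\frac{\log m_n}{m_nh_n^d}}.
\end{equation}

The proof in \cite{RB} obtains the two limits in \eqref{eq:tv} from \eqref{eq:rate}. For the term $\varepsilon_n$, it cites uniform bounds for unweighted KDEs and transfers them to the weighted case by assumption. For the term $h_n^\beta$, its Step~2.2 adds a hypothesis that is absent from the theorem: the $q_n^\dagger$ are $\beta$-H\"older on $\X$ with a common constant. Since $q^\star$ jumps at the failure boundary, this hypothesis typically cannot hold, and \eqref{eq:rate} itself can fail (Section~\ref{sec:examples}).

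Our view is that \emph{total variation convergence needs no uniform estimate and no smoothness}. It suffices that an unnormalized proposal nearly covers $p$ on $F$ and has little excess mass. To state this, write $z_+=\max\{z,0\}$ and recall that $\|a-b\|_{\TV}=\frac12\int|a-b|=\int(a-b)_+$ for densities $a,b$ on $\R^d$.

\begin{proposition}
\label{prop:cover}
If $P_F>0$, then for every density $q$ on $\R^d$ and every $c\ge0$,
\[
P_F\,\|q-q^\star\|_{\TV}\le\int_F(p-cq)_+\,d\x+(c-P_F)_+.
\]
\end{proposition}

\begin{proof}
Since $q^\star$ vanishes off $F$, the left side equals $\int_F(p-P_Fq)_+$. Write $p-P_Fq=(p-cq)+(c-P_F)q$, take positive parts, and use $\int_Fq\le1$.
\end{proof}

In this work, we obtain \eqref{eq:tv} by applying Proposition~\ref{prop:cover} to $q_n^\dagger$ and to $\widehat q_n$, each time with $c$ equal to the normalizing constant. We treat the uniform error separately.

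\subsection{Related work}

Kernel estimates of the optimal IS density go back to \cite{Ang,Zhang}, and defensive mixtures to \cite{Hesterberg}. GP-based approximations of $q^\star$ appear in \cite{Dubourg,Dalbey}. Delyon and Portier~\cite{DP} prove uniform rates for a weighted KDE mixed with a vanishing safe component. They use martingale inequalities and allow adaptive sampling, but their target is fixed and twice differentiable. More recently, \cite{AKW} bounds the error of IS estimators by the integrated error of a KDE proposal.

On the density estimation side, $L^1$ consistency without smoothness is classical \cite{DW,Devroye}. Our use of a variance bound together with an approximate identity comes from that theory. Uniform rates for the stochastic error are usually derived from entropy bounds and Talagrand's inequality \cite{GG,GKZ,EM}. The more elementary route applies an exponential inequality on a fine grid, takes a union bound, and controls the error between grid points; see, e.g., \cite{Hansen}.

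Our Lemma~\ref{lem:sup} reaches the same rate for the Gaussian kernel with no discretization. Its ingredients are known. Splitting a Gaussian kernel in two is standard in heat kernel theory \cite{Davies}. Bounding a maximum through a sum of exponentials is the usual maximal inequality \cite[Section~2.5]{BLM}. Replacing a net by Gaussian smoothing is the idea behind the PAC-Bayesian bounds of \cite{CG,Zhiv}. We have not seen this combination applied to KDEs, but we claim no novelty for the rate.

The closest work is \cite{RB} itself. The method and the theorem are theirs. We also retain, and reprove, two elementary estimates from their argument: the bound \eqref{eq:plug} and the bias computation in our Step~4.

\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:tv} with $C=1/P_F$ and an explicit finite-sample bound, using only second moments. We need no smoothness of $p$, no lower bound on $p$, and no lower bound on the exploration schedule.
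\item We prove the uniform $O_p(\varepsilon_n)$ bound for the stochastic error of the weighted KDE, which \cite{RB} assumes. The proof uses no covering numbers and cites no concentration inequality.
\item We show that \eqref{eq:rate} is false under the printed hypotheses. We give a necessary and sufficient condition for it, and recover it away from the boundary of $\X$ under the hypothesis added in \cite{RB}.
\end{enumerate}

Section~\ref{sec:background} collects background, and Section~\ref{sec:method} defines the proposal and states the uniform bound. The theorem is in Section~\ref{sec:theory} and the counterexamples are in Section~\ref{sec:examples}. We conclude in Section~\ref{sec:conclusions}. The appendix proves the lemma and the theorem.

\section{Background}
\label{sec:background}

\subsection{Gaussian process surrogates}

A GP with posterior mean $\mu_n$ and variance $\sigma_n^2$ assigns to $\x\in\X$ the failure probability
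\[
\pi_n(\x)=\Phi\!\left(\frac{\mu_n(\x)-t}{\sigma_n(\x)}\right),
\]
where $\Phi$ is the standard normal distribution function. This is read as $\one_{\{\mu_n(\x)>t\}}$ if $\sigma_n(\x)=0$, and we set $\pi_n=0$ off $\X$. The proof uses only that $\pi_n$ is measurable with values in $[0,1]$.

\subsection{Gaussian kernel smoothing}

Let $\varphi_h(\x)=(2\pi h^2)^{-d/2}\exp(-\|\x\|^2/2h^2)$, the density of $hG$ for a standard normal vector $G$. Adding independent normal vectors gives
\begin{equation}
\label{eq:split}
\varphi_h=\varphi_s*\varphi_s\quad\text{for } s=h/\sqrt2,
\qquad\text{and}\qquad \varphi_h,\ \varphi_s\le h^{-d}.
\end{equation}
We also use two textbook facts \cite[Section~8.2]{Folland}: for every $a\in L^1(\R^d)$,
\begin{equation}
\label{eq:approx}
\|\varphi_h*a\|_1\le\|a\|_1,
\qquad
\lim_{h\to0}\|a-\varphi_h*a\|_1=0.
\end{equation}
Throughout, $\|\cdot\|_\infty$ is the supremum over $\R^d$, and $|F|<\infty$ is the Lebesgue measure of $F$.

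\section{\texttt{KDE-AIS:} The proposal and its stochastic error}
\label{sec:method}

\subsection{Proposal density}

Fix $\alpha\in(0,1]$. The unnormalized targets and the proxy target are
\[
f=p\,\one_F,\qquad f_n=p\,\pi_n^\alpha,\qquad Z_n=\int f_n,\qquad q_n^\dagger=\frac{f_n}{Z_n},
\]
where $Z_n>0$ is implicit in the definition. Given pilot points $\uu_1,\dots,\uu_{m_n}$, set
\[
\widehat f_n(\x)=\frac1{m_n}\sum_{j=1}^{m_n}\pi_n(\uu_j)^\alpha\varphi_{h_n}(\x-\uu_j),
\qquad
\widehat Z_n=\frac1{m_n}\sum_{j=1}^{m_n}\pi_n(\uu_j)^\alpha.
\]
The weighted KDE and the proposal of \cite{RB} are
\[
\widehat q_n=\widehat f_n/\widehat Z_n,
\qquad
q_n=(1-\eta_n)\,\widehat q_n+\eta_n\,p.
\]
If all weights vanish, we take $\widehat q_n=p$. Thus $\widehat Z_n\widehat q_n=\widehat f_n$ always holds. We write $\widetilde q_n=\varphi_{h_n}*q_n^\dagger$ for the smoothed proxy target.

\subsection{A simple uniform bound}

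By \eqref{eq:split}, the stochastic error at bandwidth $h$ is a local average of the stochastic error at bandwidth $h/\sqrt2$. Jensen's inequality therefore bounds the supremum of the first by an integral involving the second, and the expectation of an integral can be computed one point at a time.

\begin{lemma}[Uniform error of a weighted Gaussian KDE]
\label{lem:sup}
Let $\uu_1,\dots,\uu_m$ be i.i.d.\ with density $p$, and let $w:\R^d\to[0,1]$ be measurable with $wp\le B$. For $h>0$, define
\[
D_h(\x)=\frac1m\sum_{j=1}^m w(\uu_j)\varphi_h(\x-\uu_j)-\big(\varphi_h*(wp)\big)(\x).
\]
If $m\ge3$ and $Bmh^d\ge\log m$, then
\[
\E\|D_h\|_\infty\le3\sqrt{\frac{B\log m}{mh^d}}.
\]
\end{lemma}

\begin{proof}
See Section~\ref{app:lemma}.
\end{proof}

\section{Theoretical properties}
\label{sec:theory}

We keep the following parts of the hypotheses of \cite[Theorem~1]{RB}.

\begin{assumption}[Input density]
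\label{as:p}
$p\le B<\infty$ on $\X$, and $P_F>0$, so that $q^\star$ is defined.
\end{assumption}

\begin{assumption}[Surrogate accuracy]
\label{as:pi}
$r_n=\|\pi_n-\one_F\|_{L^1(p)}\to0$, in probability if $\pi_n$ is random.
\end{assumption}

\begin{assumption}[Pilot sample and bandwidth]
\label{as:h}
The pilot points at stage $n$ are i.i.d.\ from $p$, conditionally on $\pi_n$ if it is random. Moreover, $m_n\to\infty$, $h_n\to0$, and $m_nh_n^d/\log m_n\to\infty$.
\end{assumption}

The proof in \cite{RB} treats $q_n^\dagger$ as deterministic, and Assumption~\ref{as:h} includes that case.

\begin{assumption}[Exploration schedule]
\label{as:eta}
$\eta_n\in[0,1]$ and $\eta_n\to0$.
\end{assumption}

Parts (a) and (b) below give \eqref{eq:tv}. Parts (c) and (d) give the corrected form of \eqref{eq:rate}.

\begin{theorem}[Proposal convergence]
\label{thm:main}
Under Assumptions~\ref{as:p}--\ref{as:eta}, the following hold.
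\begin{enumerate}
\item[(a)] $\|q_n^\dagger-q^\star\|_{\TV}\le r_n^\alpha/P_F$.
\item[(b)] Both $\|q_n-q^\star\|_{\TV}$ and $\|q_n-q_n^\dagger\|_{\TV}$ tend to $0$ in mean, and hence in probability. For every $n$,
\begin{equation}
\label{eq:finite}
\E\big[\|q_n-q^\star\|_{\TV}\,\big|\,\pi_n\big]
\le\eta_n+\frac1{P_F}\bigg(2r_n^\alpha+\|f-\varphi_{h_n}*f\|_1+\sqrt{\frac{|F|}{m_nh_n^d}}+\frac1{\sqrt{m_n}}\bigg).
\end{equation}
\item[(c)] $\|\widehat q_n-\widetilde q_n\|_\infty=O_p(\varepsilon_n)$. Consequently, for any $S\subset\R^d$ and $\beta>0$,
\[
\sup_S|\widehat q_n-q_n^\dagger|=O_p(\varepsilon_n+h_n^\beta)
\quad\Longleftrightarrow\quad
\sup_S|\widetilde q_n-q_n^\dagger|=O_p(\varepsilon_n+h_n^\beta).
\]
\item[(d)] If $|q_n^\dagger(\y)-q_n^\dagger(\x)|\le L_n\|\y-\x\|^\beta$ for all $\x\in S$ and $\y\in\R^d$, then
\[
\sup_S|\widehat q_n-q_n^\dagger|=O_p\big(\varepsilon_n+L_nh_n^\beta\big).
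\]
In particular, if the $q_n^\dagger$ are $\beta$-H\"older on $\X$ with a common constant, then the rate \eqref{eq:rate} holds on every compact subset of the interior of $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{app:theorem}.
\end{proof}

Parts (a) and (b) use neither Lemma~\ref{lem:sup} nor the bound $B$. By \eqref{eq:finite}, they remain true if the last condition in Assumption~\ref{as:h} is weakened to $m_nh_n^d\to\infty$.

\section{Examples}
\label{sec:examples}

We now show why \eqref{eq:rate} has to be corrected. Nothing in this section is used to prove Theorem~\ref{thm:main}.

\subsection{Bias at the failure boundary}

\begin{proposition}[Failure of the printed uniform rate]
\label{prop:counter}
Let $p$ be uniform on $\X=[-1,1]$, $g(x)=x$, and $t=0$. If Assumptions~\ref{as:p}--\ref{as:eta} hold and $r_n^\alpha/h_n\to0$, then $\sup_{|x|\le1/2}|\widehat q_n(x)-q_n^\dagger(x)|\ge1/10$ with probability tending to one.
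\end{proposition}

\begin{proof}
Here $P_F=1/2$ and $q^\star=\one_{(0,1]}$. Let $h=h_n\le1/2$ and $I=[-h,0]$. For $x\in I$, we have $q^\star(x)=0$ and
\[
(\varphi_h*q^\star)(x)=\Phi\big((1-x)/h\big)-\Phi(-x/h)\ge\Phi(2)-\Phi(1)>0.13.
\]
By Theorem~\ref{thm:main}(a) and \eqref{eq:approx}, both $\|q_n^\dagger-q^\star\|_{\TV}$ and $\|\widetilde q_n-\varphi_h*q^\star\|_{\TV}$ are at most $2r_n^\alpha$. Hence the average of $\widetilde q_n-q_n^\dagger$ over $I$ is at least $0.13-4r_n^\alpha/h$. Theorem~\ref{thm:main}(c) completes the proof.
\end{proof}

This situation occurs for an ordinary GP. Take mean zero and the Brownian covariance $2+\min\{x,x'\}$, and observe $g$ at $n+1$ equally spaced points including $\pm1$. The posterior is a Brownian bridge between neighboring points, so $\mu_n(x)=x$ and $\sigma_n^2\le1/(2n)$. Therefore
\[
r_n\le\int_0^\infty\Phi\big(-x\sqrt{2n}\big)\,dx=(4\pi n)^{-1/2}.
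\]
Choose $\alpha=\beta=1$, $m_n=n$, $h_n=n^{-1/4}$, and $\eta_n=n^{-1/8}$. Every hypothesis of \cite[Theorem~1]{RB} holds, including $\sum_n\eta_n=\infty$ and $\eta_n\gg h_n^\beta+\varepsilon_n+r_n$. Yet by Proposition~\ref{prop:counter}, the left side of \eqref{eq:rate} does not tend to zero.

\subsection{The added smoothness hypothesis}

The hypothesis added in \cite{RB} does not give \eqref{eq:rate} up to the boundary of $\X$. Let $p$ be uniform on $F=\X=[-1,1]$ and let $\pi_n=\one_F$. Then $q_n^\dagger=1/2$ is constant on $\X$, while $\widetilde q_n(1)\le1/4$. Thus the restriction to the interior in Theorem~\ref{thm:main}(d) cannot be dropped.

The hypothesis also excludes the usual reliability problems. Suppose that $\X$ is a box, $p\ge p_0>0$ on $\X$, and both $F$ and $\X\setminus F$ have positive volume. Densities on $\X$ with a common H\"older constant are uniformly bounded and equicontinuous. If they converged to $q^\star$ in total variation, the Arzel\`a--Ascoli theorem would give a continuous version of $q^\star$ on $\X$. By the intermediate value theorem, that version would take values in $(0,p_0/P_F)$ on a set of positive volume, which $q^\star$ does not. This is why it matters that Theorem~\ref{thm:main}(b) avoids the hypothesis.

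\section{Conclusions}
\label{sec:conclusions}

We have shown that total variation convergence of the \texttt{KDE-AIS} proposal follows from Proposition~\ref{prop:cover} and a variance bound. The only smoothing error in that argument concerns the fixed function $p\one_F$, so the regularity of the evolving surrogate plays no role. The uniform stochastic error follows from Jensen's inequality and the convolution identity for Gaussians.

\textbf{Known limitations.} First, \eqref{eq:rate} is proved only in corrected form, as Proposition~\ref{prop:counter} requires. Second, Lemma~\ref{lem:sup} relies on the Gaussian kernel, which is the one used by \texttt{KDE-AIS}. Third, as in \cite{RB}, surrogate consistency is assumed, and the theorem concerns growing pilot samples. It does not cover an implementation that reuses one pilot sample of fixed size. Finally, the theorem is about proposals, and we make no claim about the variance of the resulting estimators of $P_F$.

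\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sup}}
\label{app:lemma}

\begin{proof}
Put $s=h/\sqrt2$, $\lambda=\sqrt{mh^d(\log m)/B}$, and $\psi(z)=\cosh z-1$. By \eqref{eq:split}, $D_h=\varphi_s*D_s$. Since $\psi$ is even, convex, and nonnegative, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\psi\big(\lambda\|D_h\|_\infty\big)
\le\sup_{\x}\int\varphi_s(\x-\y)\,\psi\big(\lambda D_s(\y)\big)\,d\y
\le h^{-d}\int\psi\big(\lambda D_s(\y)\big)\,d\y.
\end{equation}

Let $\rho=\varphi_s*(wp)/B$, so that $0\le\rho\le1$ and $\int\rho\le1/B$. For fixed $\y$, the variable $\lambda D_s(\y)$ is a sum of $m$ independent copies of $\xi-\E\xi$, where $\xi=(\lambda/m)\,w(\uu_1)\varphi_s(\y-\uu_1)$ satisfies
\[
0\le\xi\le\frac{\lambda}{mh^d}\le1,
\qquad
m\,\E\xi^2\le\frac{\lambda}{mh^d}\cdot m\,\E\xi=\rho(\y)\log m.
\]
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E e^{\pm\xi}\le\exp(\pm\E\xi+\E\xi^2)$. By independence and the convexity of $z\mapsto m^z$,
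\[
\E e^{\pm\lambda D_s(\y)}\le m^{\rho(\y)}\le1+(m-1)\rho(\y).
\]
Thus $\E\psi(\lambda D_s(\y))\le(m-1)\rho(\y)$. Taking expectations in \eqref{eq:jensen} and using $Bh^d\ge1/m$, we obtain
\[
\E\cosh\big(\lambda\|D_h\|_\infty\big)\le1+\frac{m-1}{Bh^d}\le m^2.
\]
Since $e^z\le2\cosh z$, Jensen's inequality yields $\lambda\,\E\|D_h\|_\infty\le\log(2m^2)\le3\log m$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
Write $m=m_n$, $h=h_n$, and $D=\widehat f_n-\varphi_h*f_n$. Let $\E_n$ denote expectation given $\pi_n$.

\medskip
\noindent\textbf{Step 1 (Proxy target).}
We have $|\pi_n^\alpha-\one_F|\le|\pi_n-\one_F|^\alpha$. Indeed, this is an equality off $F$, and on $F$ it follows from $1-\pi_n^\alpha\le1-\pi_n\le(1-\pi_n)^\alpha$. By Jensen's inequality,
\begin{equation}
\label{eq:plug}
|Z_n-P_F|\le\|f_n-f\|_1\le r_n^\alpha.
\end{equation}
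Proposition~\ref{prop:cover} with $c=Z_n$ now gives (a):
\[
P_F\|q_n^\dagger-q^\star\|_{\TV}\le\int(f-f_n)_++\int(f_n-f)_+\le r_n^\alpha.
\]

\medskip
\noindent\textbf{Step 2 (Total variation convergence).}
On $F$, we have $p-\widehat f_n=(f-\varphi_h*f)+\varphi_h*(f-f_n)-D$. Proposition~\ref{prop:cover} with $c=\widehat Z_n$, together with \eqref{eq:approx} and \eqref{eq:plug}, gives
\[
P_F\|\widehat q_n-q^\star\|_{\TV}\le\|f-\varphi_h*f\|_1+2r_n^\alpha+\int_F|D|+|\widehat Z_n-Z_n|.
\]
Given $\pi_n$, both $D(\x)$ and $\widehat Z_n-Z_n$ are centered averages of $m$ i.i.d.\ terms. Since $\pi_n\le1$ and $\varphi_h\le h^{-d}$, their variances are at most $(\varphi_h*p)(\x)/(mh^d)$ and $1/m$, respectively. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:var}
\E_n\int_F|D|\le\sqrt{\frac{|F|}{mh^d}},
\qquad
\E_n|\widehat Z_n-Z_n|\le\frac1{\sqrt m}.
\end{equation}
Adding $\|q_n-\widehat q_n\|_{\TV}\le\eta_n$ proves \eqref{eq:finite}. Its right side tends to $0$ in probability, by \eqref{eq:approx} and the assumptions, and its left side is at most $1$. Hence $\E\|q_n-q^\star\|_{\TV}\to0$. Part (a) and the triangle inequality complete (b).

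\medskip
\noindent\textbf{Step 3 (Uniform stochastic error).}
From the definitions,
\[
\widehat Z_n\,(\widehat q_n-\widetilde q_n)=D+(Z_n-\widehat Z_n)\,\widetilde q_n,
\qquad 0\le\widetilde q_n\le B/Z_n.
\]
For large $n$, Lemma~\ref{lem:sup} with $w=\pi_n^\alpha$ gives $\E_n\|D\|_\infty\le3\sqrt B\,\varepsilon_n$, and \eqref{eq:var} gives $\E_n|\widehat Z_n-Z_n|\le\varepsilon_n$. By \eqref{eq:plug}, both $Z_n$ and $\widehat Z_n$ then tend to $P_F>0$ in probability. Therefore $\|\widehat q_n-\widetilde q_n\|_\infty=O_p(\varepsilon_n)$. The equivalence in (c) follows from the triangle inequality.

\medskip
\noindent\textbf{Step 4 (Bias).}
Under the hypothesis of (d), for $\x\in S$,
\[
|\widetilde q_n(\x)-q_n^\dagger(\x)|
\le L_n\int\varphi_h(\x-\y)\,\|\y-\x\|^\beta\,d\y
=L_nh^\beta\,\E\|G\|^\beta.
\]
With (c), this proves the first claim of (d). For the second, let $L$ be the common H\"older constant on $\X$, and let $\delta>0$ be the distance from $S$ to $\R^d\setminus\X$. Since $q_n^\dagger\le B/Z_n$ and $q_n^\dagger$ vanishes off $\X$, we may take $L_n=\max\{L,\,B/(Z_n\delta^\beta)\}=O_p(1)$.
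\end{proof}

\noindent\emph{Remark.} In \cite{RB}, the bound $\|\widehat q_n-\widetilde q_n\|_\infty=O_p(\varepsilon_n)$ is supplied by their Assumption~4. If that bound is granted, no independence between $\pi_n$ and the pilot points is needed for \eqref{eq:tv}. Steps~1 and~4 are pathwise, and Proposition~\ref{prop:cover} with $q=\widehat q_n$ and $c=Z_n\le1$ gives
\[
P_F\|\widehat q_n-q^\star\|_{\TV}\le\|f-\varphi_{h_n}*f\|_1+2r_n^\alpha+|F|\,\|\widehat q_n-\widetilde q_n\|_\infty\xrightarrow{p}0.
\]

\begin{thebibliography}{99}

\bibitem{AKW}
C.~Aeckerle-Willems, I.~Klebanov, and S.~Weissmann.
Error bounds for importance sampling with estimated proposal distributions.
arXiv:2605.19989, 2026.

\bibitem{Ang}
G.~L. Ang, A.~H-S. Ang, and W.~H. Tang.
Optimal importance-sampling density estimator.
\emph{Journal of Engineering Mechanics}, 118(6), 1992.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
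\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CG}
O.~Catoni and I.~Giulini.
Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
arXiv:1712.02747, 2017.

\bibitem{Dalbey}
K.~R. Dalbey and L.~P. Swiler.
Gaussian process adaptive importance sampling.
\emph{International Journal for Uncertainty Quantification}, 4(2), 2014.

\bibitem{Davies}
E.~B. Davies.
\emph{Heat Kernels and Spectral Theory}.
Cambridge University Press, 1989.

\bibitem{DP}
B.~Delyon and F.~Portier.
Safe adaptive importance sampling: A mixture approach.
\emph{The Annals of Statistics}, 49(2), 2021. arXiv:1903.08507.

\bibitem{Devroye}
L.~Devroye.
The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates.
\emph{The Annals of Statistics}, 11(3):896--904, 1983.

\bibitem{DW}
L.~P. Devroye and T.~J. Wagner.
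The $L_1$ convergence of kernel density estimates.
\emph{The Annals of Statistics}, 7(5):1136--1139, 1979.

\bibitem{Dubourg}
V.~Dubourg, B.~Sudret, and F.~Deheeger.
Metamodel-based importance sampling for structural reliability analysis.
\emph{Probabilistic Engineering Mechanics}, 33:47--57, 2013.

\bibitem{EM}
U.~Einmahl and D.~M. Mason.
Uniform in bandwidth consistency of kernel-type function estimators.
\emph{The Annals of Statistics}, 33(3):1380--1403, 2005.

\bibitem{Folland}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}.
Wiley, second edition, 1999.

\bibitem{GG}
E.~Gin\'e and A.~Guillou.
Rates of strong uniform consistency for multivariate kernel density estimators.
\emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 38(6):907--921, 2002.

\bibitem{GKZ}
E.~Gin\'e, V.~Koltchinskii, and J.~Zinn.
Weighted uniform consistency of kernel density estimators.
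\emph{The Annals of Probability}, 32(3B):2570--2605, 2004.

\bibitem{Hansen}
B.~E. Hansen.
Uniform convergence rates for kernel estimation with dependent data.
\emph{Econometric Theory}, 24(3):726--748, 2008.

\bibitem{Hesterberg}
T.~Hesterberg.
Weighted average importance sampling and defensive mixture distributions.
\emph{Technometrics}, 37(2):185--194, 1995.

\bibitem{RB}
A.~Renganathan and A.~S. Booth.
Surrogate-guided adaptive importance sampling for failure probability estimation.
arXiv:2603.20959, 2026.

\bibitem{Zhang}
P.~Zhang.
Nonparametric importance sampling.
\emph{Journal of the American Statistical Association}, 91(435):1245--1253, 1996.

\bibitem{Zhiv}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024.

\end{thebibliography}

\end{document}
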